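# Symmetric Rank-$K$ Regularization of Positive Definite MIMO Gram Matrices: Exact Optima for Prescribed Directions and for a Limited Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative inversion of an $N\times N$ positive definite matrix $A$ can be accelerated by inverting $R=A-B\Xi B^H$ instead, where $B$ has $K<N$ orthonormal columns and $\Xi$ is Hermitian. The best condition number of $R$ is known when both $B$ and $\Xi$ are free, and the known optimizers use exact eigenvectors of $A$. This paper finds the optimum for every prescribed $B$, through a necessary and sufficient test and a min–max formula in two scalar parameters. If $\chi$ is the condition number of $A$ on the orthogonal complement of $B$, the optimum lies between $\chi$ and $\chi^{2-1/(K+1)}$. An explicit choice of $\Xi$ meets the upper bound. For $N\ge3K$, this bound is sharp as $\chi\to\infty$, including its constant $1$. Finally, for free directions, we give in closed form a Hermitian update of rank at most $K$ that moves all singular values into a given interval whenever this is possible. Among such updates, it is smallest in every unitarily invariant norm.

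## I. Introduction

Linear precoding for multiple-input multiple-output (MIMO) channels requires the inverse of a positive definite Gram matrix $A$, with eigenvalues $\lambda_0\ge\dots\ge\lambda_{N-1}>0$. Iterative inversion suits parallel hardware, but it slows down as the condition number $\kappa(A)$ grows.

Wang, Ma and Tafazolli [1] address this with symmetric rank-1 regularization (SR-1R). They invert $A-\xi bb^H$ and then undo the update. Their main result is

$$\min_{\xi,b}\kappa(A-\xi bb^H)=\lambda_1/\lambda_{N-2}.\tag{1}$$

They give sufficient conditions for attaining (1) when $b$ combines the two extreme eigenvectors. However, their implementation replaces these eigenvectors by the output of one power iteration, and (1) says nothing about the resulting $b$. They leave general configurations of $(\xi,b)$ undetermined. Their appendix also raises the case of rank $K$ with inexact directions.

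The value in (1) cannot be lowered, and its rank-$K$ analogue $\lambda_K/\lambda_{N-K-1}$ is already in the numerical linear algebra literature (Section II-B). We strengthen both by solving two constrained problems that contain them. The matrix $A$ is positive definite throughout, and the contributions are as follows.

*1) The exact optimum for arbitrary directions.* For every rank $K<N$ and every direction matrix $B$, Theorem 1 decides whether some $\Xi$ places the singular values of $A-B\Xi B^H$ in a given interval. It also gives a formula for the least condition number. No relation between $B$ and the eigenvectors is assumed.

*2) An explicit regularizer with a sharp guarantee.* Let $\chi$ be the condition number of $A$ on the orthogonal complement of $B$. Theorem 2 constructs, without eigenvectors of $A$, a regularized matrix with condition number at most $\chi^{2-1/(K+1)}$. For SR-1R this is $\chi^{3/2}$. Theorem 3 shows that the bound is asymptotically sharp when $N\ge3K$.

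*3) The exact optimum under a norm limit.* For free directions, Theorem 4 gives the smallest Hermitian update of rank at most $K$ that reaches a given interval, simultaneously in all unitarily invariant norms.

The two constraints are treated separately. The results concern condition numbers in exact arithmetic, and no claim is made about running time.

## II. System Model, Prior Art, and Problem Analysis

### A. MIMO Linear Precoding

For a channel $H$ of full row rank $N$, the zero-forcing precoder is $H^HA^{-1}$ with $A=HH^H$. We consider

$$R=A-B\Xi B^H,\qquad B\in\mathbb C^{N\times K},\quad B^HB=I,\quad \Xi=\Xi^H,\quad 1\le K<N.$$

The Woodbury formula recovers $A^{-1}$ from $R^{-1}$. Started at $R^H/\|R\|^2$, the Schulz iteration has residual norm $(1-\kappa(R)^{-2})^{2^i}$ after $i$ steps. The design goal is therefore a small $\kappa(R)$, the ratio of the extreme singular values. The matrix $R$ may be indefinite.

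### B. Prior Art Analysis

*1) Free directions.* Greif and Varah [2] and X. Wang [3] minimize the condition number over low-rank modifications. The value $\lambda_K/\lambda_{N-K-1}$ for $2K<N$, and the device of treating one large and one small eigenvalue with a single rank-1 term, belong to that work. Chu and Chu [4] characterize the singular values reachable by a low-rank update. Tanaka and Nakata [5] find the nearest positive definite matrix of bounded condition number, without a rank constraint.

*2) Prescribed directions.* Fixing $B$ gives a matrix completion problem. Minimizing the norm of a completion is classical [6]–[8]. Elsner, He and Mehrmann minimize the condition number over positive definite completions [9]. Without that restriction, they solve the problems for the norm and for the norm of the inverse, and obtain a partial result for the condition number [10]. Theorem 1 solves the latter problem when the given entries come from a positive definite matrix and the free block is a diagonal block. We know of no earlier solution.

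*3) Random directions.* Probabilistic upper bounds for random low-rank updates appear in [11], [12]. They do not identify the optimum for a given $B$.

### C. Research Problem and Analysis

A scalar added to a matrix denotes a multiple of the identity. We write $\lambda_j(S)$ for the eigenvalues of $S$ in decreasing order, indexed from $0$. The numbers of positive, negative and nonnegative eigenvalues are $n_+$, $n_-$ and $n_{\ge}$. Orthonormal eigenvectors of $A$ are denoted by $v_0,\dots,v_{N-1}$. A matrix *fits* $[\ell,u]$ if all its singular values lie in that interval.

Put $n=N-K$, complete $B$ to a unitary matrix $[W,B]$, and define

$$D=W^HAW,\qquad C=W^HAB,\qquad \Gamma=W^HA^2W=D^2+CC^H.$$

In this basis,

$$R=\begin{bmatrix}D&C\\C^H&X\end{bmatrix},\qquad X=B^HAB-\Xi,\tag{2}$$

and $X$ is free. Let $\sigma_-\le\sigma_+$ be the extreme singular values of $AW$, and set

$$\chi=\sigma_+/\sigma_-,\qquad \kappa_B=\min_{\Xi=\Xi^H}\kappa(A-B\Xi B^H).$$

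Since $RW=AW$, we have $\sigma_{\min}(R)\le\sigma_-$ and $\|R\|\ge\sigma_+$. Hence $\kappa_B\ge\chi$. Moreover, the matrices (2) with $\kappa(R)\le\kappa(A)$ form a compact set, so the minimum is attained.

We use three standard facts [13], [14].

- The inertia of a Hermitian block matrix is the sum of the inertias of an invertible diagonal block and its Schur complement.
- Lidskii's theorem states that $\lambda(S)-\lambda(S')\prec\lambda(S-S')$ for Hermitian $S,S'$. Here $\prec$ is majorization, and $\prec_w$ will denote weak majorization, with zero padding where needed.
- For invertible Hermitian $S$,
$$n_+(S)=n_{\ge}(B^HSB)+n_+(W^HS^{-1}W).\tag{3}$$

To check (3), note that $\left[\begin{smallmatrix}S&W\\W^H&0\end{smallmatrix}\right]$ has $n_-(S)+n_+(W^HS^{-1}W)$ negative eigenvalues. It is also congruent to $B^HSB\oplus\left[\begin{smallmatrix}0&I_n\\I_n&0\end{smallmatrix}\right]$.

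## III. Prescribed Directions: Feasibility and Optimality Study

We first decide which intervals can be reached with a given $B$. Minimizing over these intervals then yields $\kappa_B$, and (1) follows as a special case.

### A. Feasibility Study

The following lemma is a one-sided relative of the Li–Sze theorem on higher-rank numerical ranges [15]. It also rests on a canonical form, and we include a proof.

**Lemma 1.** *Let $P_0,P_1$ be Hermitian. Suppose that $P_t=(1-t)P_0+tP_1$ has at least $r$ nonnegative eigenvalues for every $t\in[0,1]$. Then both forms are positive semidefinite on a common subspace of dimension $r$.*

*Proof.* Add small generic positive definite matrices to $P_0$ and $P_1$. By compactness of the Grassmannian, we may then assume that $n_+(P_t)\ge r$ for all $t$, that $P_0$ is invertible, and that $P_0^{-1}P_1$ has simple eigenvalues.

Eigenvectors for $\mu$ and $\mu'$ are orthogonal in both forms unless $\mu'=\bar\mu$. The space thus splits into mutually orthogonal lines, for real $\mu$, and planes, for conjugate pairs.

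In a plane with eigenvectors $x,y$ for $\mu,\bar\mu$, the two forms at $y+\zeta x$ equal $2\operatorname{Re}(c\zeta)$ and $2\operatorname{Re}(c\mu\zeta)$, where $c=y^HP_0x\ne0$. Since $\mu$ is not real, some $\zeta$ makes both positive. Each $P_t$ has zero diagonal in this basis, so it has at most one positive eigenvalue on the plane.

On a line, $P_t$ is affine in $t$. It is positive on all of $[0,1]$, nowhere, on some $[0,a)$, or on some $(b,1]$. Take one common positive vector from each plane and from each line of the first kind. Suppose that $r'>0$ more are needed.

The remaining intervals cover $[0,1]$ at least $r'$ times. Considering $t=0$ and $t=1$ shows that there are at least $r'$ of each type. Order their endpoints as $a_1\ge a_2\ge\cdots$ and $b_1\le b_2\le\cdots$. Then $a_i>b_{r'+1-i}$ for $i\le r'$, since otherwise $t=a_i$ is covered at most $(i-1)+(r'-i)$ times.

Scale the two corresponding vectors so that their values are $a_i-t$ and $t-b_{r'+1-i}$. Their sum is then positive for both forms. We now have at least $r$ common positive vectors, mutually orthogonal in both forms. ∎

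Fix $0<\ell\le u$. For $a>0$ or $-\ell^2<a<0$, define

$$a'=\frac{\ell^2u^2}{a},\qquad g=a+a'+\ell^2+u^2=\frac{(a+\ell^2)(a+u^2)}{a},$$

$$Z(a)=\Gamma+a'-g\,D(\Gamma+a)^{-1}D.$$

Both $g$ and $u^2+a'$ have the sign of $a$. Also, $(u^2+a)(u^2+a')=u^2g$.

**Theorem 1.** *Let $A$ be positive definite, and let $B$ have $K$ orthonormal columns, $1\le K<N$.*

*(a) Some Hermitian $\Xi$ makes $A-B\Xi B^H$ fit $[\ell,u]$ if and only if*

1. *$\ell\le\sigma_-$ and $\sigma_+\le u$;*
2. *$Z(a)\preceq0$ for all $a\in(-\ell^2,0)$;*
3. *$n_+(Z(a))\le K$ for all $a>0$.*

*These conditions remain necessary if $\Xi$ is allowed to be non-Hermitian.*

*(b) For $p>0$, put $\mu_p=\min(\sigma_-^2,\,p^2/\sigma_+^2)$ and*

$$T_{p,a}=D^{-1}(\Gamma+a)D^{-1}(\Gamma+p^2/a)-(a+p^2/a).$$

*Then*

$$\kappa_B+\frac1{\kappa_B}=\min_{p>0}\frac1p\max\Big\{\mu_p+\frac{p^2}{\mu_p},\ \sup_{-\mu_p<a<0}\lambda_0(T_{p,a}),\ \sup_{a>0}\lambda_K(T_{p,a})\Big\}.\tag{4}$$

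*The eigenvalues in (4) are real, and the last term is omitted when $N\le2K$.*

*Proof of necessity in (a).* Let $R=A-B\Xi B^H$ fit $[\ell,u]$, with $\Xi$ arbitrary. Then $RW=R^HW=AW$, which gives condition 1. The matrix $S=RR^H+a$ is positive definite, and

$$R^HR+a'-gR^HS^{-1}R=(R^HR+a)^{-1}(R^HR-\ell^2)(R^HR-u^2)\preceq0.\tag{5}$$

Since $W^HSW=\Gamma+a$, block inversion writes $S^{-1}$ as $W(\Gamma+a)^{-1}W^H$ plus a positive semidefinite matrix of rank $K$. Compressing (5) by $W$ gives $Z(a)\preceq gQ$, where $Q\succeq0$ has rank at most $K$. Conditions 2 and 3 follow from the sign of $g$.

*Proof of sufficiency in (a).* Replacing $[\ell,u]$ by $[\ell/\rho,\rho u]$, with $\rho>1$, leaves $a'$ unchanged and increases $g$. It therefore preserves all three conditions. Since $D\succ0$, the matrix $\Gamma+(\rho u-\ell/\rho)D-\ell u$ is singular for only finitely many $\rho$. By compactness as $\rho\downarrow1$, we may assume that $\sigma_+<u$ and that $\Gamma+(u-\ell)D-\ell u$ is invertible.

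The rest of the proof has three steps.

*Step 1: a reference completion.* Let $R_0$ be (2) with $X=-u+C^H(D+u)^{-1}C$. This is an extremal extension in the sense of Krein [6]. It satisfies

$$R_0+u=(A+u)W(D+u)^{-1}W^H(A+u).$$

Thus $\mathcal V=\ker(R_0+u)$ has dimension $K$ and is complementary to the range of $W$.

The other $n$ eigenvalues of $R_0$ are those of $(D+u)^{-1}(\Gamma+uD)$. They lie in $(0,u)$ and differ from $\ell$. Let $r$ of them lie in $(0,\ell)$. If $r=0$, then $R_0$ fits $[\ell,u]$. Otherwise, define

$$P_0=B^H[(\ell-R_0)(u-R_0)]^{-1}B,\qquad P_1=B^H(\ell^2-R_0^2)^{-1}B.$$

*Step 2: the pair $P_0,P_1$ satisfies the hypothesis of Lemma 1.* Fix $a$, and put $\epsilon=1$ if $a>0$ and $\epsilon=0$ otherwise. Define

$$q(x)=(x+u)-\frac{u^2-\ell^2}{g}(u-x),\qquad h(x)=\frac{q(x)}{(\ell^2-x^2)(u-x)}.$$

We can rewrite $q$ as

$$q(x)=\frac{2u}{u+\ell}(\ell+x)+\omega(u-x),\qquad \omega=\frac{u-\ell}{u+\ell}-\frac{u^2-\ell^2}{g}.$$

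Hence $B^Hh(R_0)B=\frac{2u}{u+\ell}P_0+\omega P_1$.

As $a$ varies, $g$ ranges over $(-\infty,0)\cup[(u+\ell)^2,\infty)$. So $\omega$ is nonnegative and takes every nonnegative value but one. In particular, $q>0$ on $(0,u)$. Since $h(-u)=1/g$, the matrix $h(R_0)$ is invertible and

$$n_+(h(R_0))=r+\epsilon K.\tag{6}$$

We next compute the positive index of

$$\mathcal P=\begin{bmatrix}(\Gamma+a)/g&D\\D&\Gamma+a'\end{bmatrix}$$

in two ways. Eliminating the first block gives $n_+(\mathcal P)=\epsilon n+n_+(Z(a))$.

For the second way, let $\eta=u/(u^2+a')$ and evaluate the form at $(w_1,\eta w_1+w_2)$. Put $y_i=Ww_i$. Because $W^HR_0W=D$ and $W^HR_0^2W=\Gamma$, the value is

$$y_1^Hp_0(R_0)y_1+2\operatorname{Re}\,y_1^Hp_1(R_0)y_2+y_2^Hp_2(R_0)y_2,$$

where

$$p_2=x^2+a',\qquad p_1=x+\eta p_2,\qquad p_0=\frac{x^2+a}{g}+2\eta x+\eta^2p_2.$$

Expansion shows that

$$p_0=\frac{(x+u)q(x)}{u^2+a'},\qquad p_1(-u)=0,\qquad p_0p_2-p_1^2=\frac{(x^2-\ell^2)(x^2-u^2)}{g}.$$

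Both $p_0(R_0)$ and $p_1(R_0)$ vanish on $\mathcal V$. We may therefore replace $y_1$ by its orthogonal projection onto $\mathcal V^\perp$. This projection maps the range of $W$ bijectively onto $\mathcal V^\perp$, where $p_0(R_0)$ is definite with the sign of $a$.

Completing the square leaves $y_2^Hf(R_0)y_2$. Here $f=p_2-p_1^2/p_0$ at the positive eigenvalues of $R_0$, and $f(-u)=p_2(-u)$. In both cases $f=(u^2+a')/(gh)$, a positive multiple of $1/h$. Thus $n_+(\mathcal P)=\epsilon n+n_+(W^Hh(R_0)^{-1}W)$.

Comparing the two counts and using conditions 2 and 3, we obtain

$$n_+(W^Hh(R_0)^{-1}W)=n_+(Z(a))\le\epsilon K.$$

By (3) and (6), $n_{\ge}(B^Hh(R_0)B)\ge r$. By continuity, this holds for every convex combination of $P_0$ and $P_1$.

*Step 3: a rank-$r$ correction.* Lemma 1 provides $V\in\mathbb C^{K\times r}$ with orthonormal columns and $V^HP_iV\succeq0$ for $i=0,1$. Put $Y(z)=V^HB^H(z-R_0)^{-1}BV$. The two inequalities say that

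$$Y(\ell)\succeq Y(u)\succ0,\qquad Y(\ell)\succeq Y(-\ell).$$

Define $R=R_0+BVY(\ell)^{-1}V^HB^H$. It has the form (2), and $R\succeq R_0\succeq-u$. For $z\in\{u,\ell,-\ell\}$, the two Schur complements of

$$\begin{bmatrix}z-R_0&BV\\V^HB^H&Y(\ell)\end{bmatrix}$$

give

$$\begin{aligned}n_-(z-R)&=n_-(z-R_0)+n_-(Y(\ell)-Y(z)),\\ n_+(z-R)+r&=n_+(z-R_0)+n_+(Y(\ell)-Y(z)).\end{aligned}$$

At $z=u$, the first identity gives $R\preceq u$. At $z=-\ell$, it shows that exactly $K$ eigenvalues of $R$ are at most $-\ell$. At $z=\ell$, the second identity shows that exactly $K$ eigenvalues are below $\ell$. Hence none lies in $(-\ell,\ell)$, and $R$ fits $[\ell,u]$. ∎

### B. Optimality Study

*Proof of Theorem 1(b).* Describe the interval by $p=\ell u$ and $c=\ell^2+u^2$, so that $u/\ell+\ell/u=c/p$. Condition 1 says that $\ell^2\le\mu_p$. Since $\mu_p\le p$, this is equivalent to $c\ge\mu_p+p^2/\mu_p$.

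For $a>-\mu_p$ with $a\ne0$, the matrix $S=D(\Gamma+a)^{-1}D$ is positive definite, and $S^{-1/2}Z(a)S^{-1/2}$ is similar to $T_{p,a}-c$. Conditions 2 and 3 thus say that $c\ge\lambda_0(T_{p,a})$ and $c\ge\lambda_K(T_{p,a})$ on their respective ranges.

The range in condition 2 may be enlarged to $(-\mu_p,0)$. Indeed, for $-\mu_p<a\le-\ell^2$ we have $g\ge0$ and $\Gamma+a'\prec0$, so $Z(a)\prec0$ automatically.

The maximum in (4) is therefore the least feasible $c$ for the given $p$. Minimizing $c/p$ proves (4). ∎

For the directions used in [1], the theorem turns sufficient conditions into an exact one, at every rank.

**Corollary 1.** *Let $2K<N$, and let $B$ have the unit columns $\alpha_jv_j+\beta_jv_{N-1-j}$, $0\le j<K$. Then $\kappa_B=\chi$. This value equals $\lambda_K/\lambda_{N-K-1}$, the minimum over all direction matrices, if and only if*

$$\lambda_{N-K-1}^2\le|\beta_j|^2\lambda_j^2+|\alpha_j|^2\lambda_{N-1-j}^2\le\lambda_K^2\qquad(0\le j<K).\tag{7}$$

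*Proof.* Form $W$ from $v_K,\dots,v_{N-K-1}$ and the $K$ vectors $\bar\beta_jv_j-\bar\alpha_jv_{N-1-j}$. Then $D$ and $\Gamma$ are diagonal. The entries of $\Gamma$ are $\lambda_K^2,\dots,\lambda_{N-K-1}^2$ and the middle terms of (7).

Take $[\ell,u]=[\sigma_-,\sigma_+]$. An entry $s^2$ of $\Gamma$ and the corresponding entry $d\le s$ of $D$ give the entry

$$\frac{(s^2-\ell^2)(s^2-u^2)+g(s^2-d^2)}{s^2+a}$$

of $Z(a)$. This is nonpositive if $g<0$ or $d=s$, and $d<s$ occurs at most $K$ times. Theorem 1 gives $\kappa_B=\chi$.

Finally, for every direction matrix, Cauchy interlacing for $A^2$ gives $\sigma_+\ge\lambda_K$ and $\sigma_-\le\lambda_{N-K-1}$. In the present case, both are equalities exactly when (7) holds. ∎

Coefficients satisfying (7) always exist, so $K=1$ recovers (1).

## IV. An Explicit Approach for Arbitrary Directions

Formula (4) is a benchmark that requires a search over two parameters. This section gives explicit candidates that need only bounds on $\sigma_\pm$.

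### A. The Proposed Approach

Choose $0<m<M$ with $[\sigma_-,\sigma_+]\subseteq[m,M]$, and put $s=m+M$. Define

$$\Lambda=(D+m)(D+M),\qquad \Omega=I+C^H\Lambda^{-1}C,\qquad J=\Lambda^{-1/2}C\Omega^{-1/2},$$

$$G=D+sJJ^H,\qquad \Delta=M-sJ^H(I-mG^{-1})J.$$

Let $d_1\le\dots\le d_K$ be the eigenvalues of the $K\times K$ matrix $\Delta$, and set $d_0=m$, $d_{K+1}=M$.

For $0\le j\le K$, let $\Theta_j$ have the same eigenvectors as $\Delta$, with eigenvalue $M$ at $d_1,\dots,d_j$ and eigenvalue $m$ at the others. Let $R^{(j)}$ be (2) with

$$X=-M+C^H(D+M)^{-1}C+\Omega^{1/2}(M-\Theta_j)\Omega^{1/2}.$$

**Theorem 2.** *For every positive definite $A$ and every $B$, all $d_i$ lie in $[m,M]$, and $R^{(j)}$ fits $[m^2/d_j,\,M^2/d_{j+1}]$. Some $j$ therefore gives $\kappa(R^{(j)})\le(M/m)^{2-1/(K+1)}$. In particular,*

$$\chi\le\kappa_B\le\chi^{2-1/(K+1)}.\tag{8}$$

*Proof.* We first locate the spectrum of $G$. The Woodbury formula gives

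$$(I-JJ^H)^{-1}=\Lambda^{-1/2}(\Gamma+sD+mM)\Lambda^{-1/2}\succ0.$$

Since $G=D+s-s(I-JJ^H)$, the inequality $G\preceq M$ is equivalent to $(I-JJ^H)^{-1}\preceq s(D+m)^{-1}$. This reads $\Gamma+sD+mM\preceq s(D+M)$, that is, $\Gamma\preceq M^2$. Likewise, $G\succeq m$ is equivalent to $\Gamma\succeq m^2$. Hence $m\preceq G\preceq M$.

From $G-sJJ^H=D\succ0$ we get $sJ^HG^{-1}J\preceq I$. Consequently,

$$Q:=sJ^HG^{-1}\frac{G-m}{M-m}J$$

satisfies $0\preceq Q\preceq I$. So $\Delta=M-(M-m)Q$ has its spectrum in $[m,M]$.

We next find the eigenvalues of $R^{(j)}$. Write $\Theta=\Theta_j$ and $F(z)=z+C^H(D-z)^{-1}C$. Applying the resolvent identity twice gives

$$F(z)=F(-M)+(z+M)\Omega+(z+m)(z+M)C^H\Lambda^{-1}(D-z)^{-1}C.$$

Since $(z+m)(z+M)I=(z+\Theta)(z+s-\Theta)$, it follows that

$$\Omega^{-1/2}(F(z)-X)\Omega^{-1/2}=(z+\Theta)\big[I+(z+s-\Theta)J^H(D-z)^{-1}J\big].$$

Now $\det(R^{(j)}-z)=\det(D-z)\det(X-F(z))$. This is therefore a nonzero constant times

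$$\det(z+\Theta)\,\det\big[(G-z)-J(\Theta-z)J^H\big].$$

Thus $K$ eigenvalues equal $-m$ or $-M$. The others are the eigenvalues of the definite pencil $(G-J\Theta J^H,\ I-JJ^H)$.

The pencil's eigenvalues are all at least $z$, for $0<z<m$, or all at most $z$, for $z>M$, exactly when

$$J^H|G-z|^{-1}J\preceq|\Theta-z|^{-1}.\tag{9}$$

For such $z$, the function $\phi(x)=x/|x-z|$ is positive and convex on $[m,M]$. Bounding it by its chord and using $sJ^HG^{-1}J\preceq I$ yields

$$sJ^H|G-z|^{-1}J\preceq\phi(m)(I-Q)+\phi(M)Q=\frac{|mM-z(s-\Delta)|}{|m-z||M-z|}.$$

On the other hand,

$$s|\Theta-z|^{-1}=\frac{s|s-\Theta-z|}{|m-z||M-z|}.$$

The two numerators commute. Before absolute values are taken, both are positive for $z<m$ and both are negative for $z>M$. Their difference is

$$s(s-\Theta-z)-\big(mM-z(s-\Delta)\big)=(s-\Theta)^2-z\Delta.$$

Its eigenvalues are $m^2-zd_i$ for $i\le j$ and $M^2-zd_i$ for $i>j$. They are all positive when $z<m^2/d_j$, and all negative when $z>M^2/d_{j+1}$. So (9) holds in both ranges, which proves that $R^{(j)}$ fits the stated interval.

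Finally, $\prod_{j=0}^K d_j/d_{j+1}=m/M$. Some $j$ has $d_j/d_{j+1}\le(m/M)^{1/(K+1)}$, which gives the bound on $\kappa(R^{(j)})$. Letting $[m,M]$ shrink to $[\sigma_-,\sigma_+]$ proves (8). ∎

The construction inverts only $D+m$, $D+M$, $\Omega$ and $G$. Each has condition number at most $1+M/m$, however large $\kappa(A)$ is.

### B. Sharpness of the Guarantee

**Theorem 3.** *Fix $K\ge1$, $N\ge3K$ and $\varepsilon>0$. There are positive definite matrices $A$ and directions $B$, with $\chi$ arbitrarily large, such that $\kappa_B\ge(1-\varepsilon)\chi^{2-1/(K+1)}$.*

*Proof.* Let $\rho>1$, $M=\rho^{K+1}$ and $d_j=\rho^j$. Form $D$ and $C$ as direct sums, over $1\le j\le K$, of

$$D_j=\begin{bmatrix}0&0\\0&d_j\end{bmatrix},\qquad C_j=\begin{bmatrix}M/d_j\\c_j\end{bmatrix},\qquad c_j^2=(M^2-d_j^2)(1-d_j^{-2}).$$

Append $N-3K$ diagonal ones to $D$ and as many zero rows to $C$. Each $D_j^2+C_jC_j^H$ has trace $M^2+1$ and determinant $M^2$, so $\chi=M$. For now, $D$ is only semidefinite.

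Suppose that a Hermitian completion (2) fits $[\ell,u]$. Then $\ell\le1$ and $u\ge M$. Since $D\succeq0$, the matrix $R$ has at most $K$ negative eigenvalues. Hence $(R-\ell)(R-u)$ has at most $K$ positive eigenvalues, and so does its compression $\Gamma-(\ell+u)D+\ell u$.

Each of the $K$ blocks of order two in this compression has a positive first diagonal entry. Each must therefore have nonpositive determinant:

$$\ell u\,c_j^2\le(M^2/d_j^2+\ell u)(d_j-\ell)(u-d_j)\le(M^2/d_j^2+\ell u)\,d_ju.$$

With $x=1/\ell\ge1$ and $y=M^2/u\le M$, this implies

$$(1-\rho^{-2})^2\le\frac{x}{d_j}+\frac{d_j}{y}\qquad(1\le j\le K).\tag{10}$$

Fix $\eta>0$, and suppose that $y/x\ge(1+\eta)^2\rho$. The interval $[(1+\eta)x,\ y/(1+\eta)]$ then contains an integer power of $\rho$ strictly between $1$ and $M$, hence some $d_j$. For this $j$, both terms on the right of (10) are at most $1/(1+\eta)$, and their product is below $1/\rho$. Their sum is at most $1/(1+\eta)+\rho^{-1/2}$, which contradicts (10) for large $\rho$.

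For large $\rho$, every completion thus satisfies

$$\frac u\ell=\frac{M^2x}{y}>(1+\eta)^{-2}M^{2-1/(K+1)}.$$

Now replace $D$ by $D+\delta$, and choose the block $B^HAB$ large enough that $A\succ0$. As $\delta\downarrow0$, we have $\chi\to M$. The same lower bound on $\kappa(R)$ holds for all small $\delta$. Otherwise, $\|R\|\le\kappa(R)\sigma_-$ would give a bounded sequence of completions whose limit violates it. Taking $\eta$ and then $\delta$ small completes the proof. ∎

## V. Free Directions with a Limited Norm

We now let $E=B\Xi B^H$ be any Hermitian matrix of rank at most $K$ and ask how small it can be. Given $0<\ell\le u$, let $k_+$ eigenvalues of $A$ lie above $u$, and let $k_-$ lie below $\ell$.

**Theorem 4.** *Let $A$ be positive definite. A Hermitian $E$ of rank at most $K$ for which $A-E$ fits $[\ell,u]$ exists if and only if $K\ge\max(k_+,k_-)$. In that case, put $f=\max(0,k_++k_--K)$. There is such a matrix $E^\star$ whose nonzero eigenvalues are*

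$$\begin{aligned}&\lambda_i-u,&&0\le i<k_+-f,\\&\lambda_{k_+-f+j}+\lambda_{N-1-j}-u+\ell,&&0\le j<f,\\&\lambda_i-\ell,&&N-k_-\le i<N-f.\end{aligned}\tag{11}$$

*Every such $E$ satisfies $|||E|||\ge|||E^\star|||$ for every unitarily invariant norm.*

*Proof.* On $\ker E$ we have $\ell\|x\|\le\|Ax\|\le u\|x\|$. This forces $K\ge\max(k_+,k_-)$.

*Construction.* The first and third groups of (11) act along single eigenvectors and move their eigenvalues to $u$ and $\ell$, respectively. For the second group we use the pairing device of [1], [3]. Given a pair of eigenvalues $\lambda>u$ and $\mu<\ell$, subtract $ww^T$ from $\operatorname{diag}(\lambda,\mu)$, where

$$w_1^2=\frac{(\lambda-u)(\lambda+\ell)}{\lambda-\mu},\qquad w_2^2=\frac{(u-\mu)(\mu+\ell)}{\lambda-\mu}.$$

The resulting characteristic polynomial agrees with $(z-u)(z+\ell)$ at $z=\lambda$ and $z=\mu$, so the two are equal. Also, $\|w\|^2=\lambda+\mu-u+\ell$. The total rank is $k_++k_--f\le K$.

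*Minimality.* Let $R=A-E$ fit $[\ell,u]$. Split $E=E_+-E_-$ into its positive and negative parts, and put $\nu=\min(k_-,n_-(R))$. Weyl's inequalities give

$$\operatorname{rank}E_+\ge\max(k_+,\nu),\qquad \operatorname{rank}E_-\ge k_--\nu.$$

Hence $t:=K-k_-+\nu$ is at least $\operatorname{rank}E_+$.

If $\nu<k_-$, then $\lambda_i(R)\ge\ell$ for $i<N-\nu$. Lidskii's theorem gives

$$(\ell-\lambda_i)_{N-k_-\le i<N-\nu}\prec_w\lambda(E_-).\tag{12}$$

Define $x,y\in\mathbb R^t$ by

$$x=(\lambda_0-u,\dots,\lambda_{k_+-1}-u,0,\dots,0),\qquad y=(0,\dots,0,\lambda_{N-1}+\ell,\dots,\lambda_{N-\nu}+\ell).$$

We claim that

$$x+y\prec_w\lambda(E_+).\tag{13}$$

The supports of $x$ and $y$ overlap in exactly $f$ positions. So the nonzero entries of $x+y$ are the first two groups of (11) and the numbers $\lambda_i+\ell$ for $N-\nu\le i<N-f$. These last numbers exceed $|\lambda_i-\ell|$. Concatenating (12) and (13) therefore shows that the singular values of $E$ weakly majorize those of $E^\star$. Ky Fan's dominance theorem [13] then gives the result.

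It remains to prove (13), for $t\ge1$. Append to both $A$ and $R$ a diagonal block with $t-k_+$ entries $u$ and $t-\nu$ entries $-\ell$. Extend $E_+$ by zero. The new matrices $\tilde A,\tilde R$ have order at least $2t$.

Put $\tau=u+\ell$. The $t$ largest eigenvalues of $\tilde A+\ell$ are $x_i+\tau$, and its $t$ smallest, in increasing order, are $y_i$. The matrix $\tilde R$ has at least $t$ eigenvalues at most $-\ell$. Thus $\tilde R\preceq u-\tau\Pi$ for an orthogonal projector $\Pi$ of rank $t$, and

$$\tilde A+\ell\preceq S:=E_++\tau(I-\Pi).$$

Take a subspace of dimension $2t$ containing the ranges of $E_+$ and $\Pi$. It is invariant under $S$, and $S=\tau$ on its orthogonal complement. Let $\gamma_0\ge\dots\ge\gamma_{2t-1}$ be the eigenvalues of $S$ on this subspace. The first $t$ of them are at least $\tau$, so

$$x_i+\tau\le\gamma_i,\qquad y_i\le\gamma_{2t-1-i}\qquad(0\le i<t).\tag{14}$$

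On the subspace, write $E_+=L_1L_1^H$ and $\tau(I-\Pi)=L_2L_2^H$. Each factor has $t$ columns, and $L_2^HL_2=\tau I$. By polar decomposition, we may multiply $L_2$ on the right by a unitary matrix so that $Y=L_1^HL_2$ is Hermitian.

With $Q=L_1^HL_1$, the numbers $\gamma_i$ are the eigenvalues of each of the unitarily similar matrices

$$\begin{bmatrix}Q&Y\\Y&\tau I\end{bmatrix},\qquad\begin{bmatrix}\tau I&-Y\\-Y&Q\end{bmatrix}.$$

Their sum is $(Q+\tau)\oplus(Q+\tau)$. Similar averaging of block matrices is used in [16]. Lidskii's theorem shows that $(\gamma_i+\gamma_{2t-1-i})_{i<2t}$ is majorized by the spectrum of this sum. Both lists consist of two copies of a list of length $t$, so

$$(\gamma_i+\gamma_{2t-1-i}-\tau)_{i<t}\prec\lambda(Q).$$

Since $Q$ and $E_+$ have the same nonzero eigenvalues, (14) proves (13). ∎

Theorem 4 determines the best condition number under any budget $|||E|||\le\xi_{\max}$. It is the least ratio $u/\ell$ over intervals for which $\max(k_+,k_-)\le K$ and the list (11) has norm at most $\xi_{\max}$.

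As an example, let $2K<N$ and let the eigenvalues be distinct. By interlacing, an update attaining $\lambda_K/\lambda_{N-K-1}$ must make $R$ fit $[\lambda_{N-K-1},\lambda_K]$. A smallest such update has the nonzero eigenvalues

$$\xi_j=\lambda_j+\lambda_{N-1-j}-\lambda_K+\lambda_{N-K-1},\qquad 0\le j<K.$$

For SR-1R, the least weight attaining (1) is thus $\lambda_0-\lambda_1+\lambda_{N-2}+\lambda_{N-1}$. The algorithm of [1] uses $\xi=\lambda_0$.

## VI. Conclusion

For positive definite Gram matrices, the optimality result behind SR-1R extends to every rank $K<N$ and every choice of directions. The optimum is given by (4), and it never exceeds $\chi^{2-1/(K+1)}$. Explicit regularizers meet this bound, which is asymptotically sharp for $N\ge3K$. With free directions, (11) gives the exact trade-off among rank, norm and condition number for Hermitian updates. Imposing the direction and norm constraints together remains open.
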